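# Case-Control Weighting without a Known Incidence Probability: Exact Weights and Minimax Rates for Nearest-Neighbour Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-control weighting of a matched sample requires the incidence probability at each value of the matching variable, which exact matching does not identify. When this variable is continuous, the controls are typically nearest neighbours and the matching discrepancies are discarded. We ask whether the discrepancies can take the place of the incidence probability.

Suppose that all cases in a population of unknown size are enrolled, that the matching variable ranges over a $d$-dimensional cube, and that each search for controls returns, with replacement, the $J$ non-cases nearest to a search centre. For $J\ge2$ we give closed-form nonnegative weights, computed from the positions of these $J$ controls. In every dimension and every finite population with distinct matching values, the weight of each non-case integrates to exactly one over the search centre. No such weights exist for $J=1$. If searches are centred at random points of the cases' matching categories, the weighted version of any estimating function is exactly unbiased for its population total, so double robustness is preserved.

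For a Poisson population in which the matching variable has densities among cases and non-cases that are bounded above and below, but otherwise arbitrary, we determine the minimax relative error for the incidence probability, uniformly over the rarity of the disease. With $n$ expected cases it is of order $n^{-1/3}$ for one control per case, $\sqrt{\log n/n}$ for two, and $n^{-1/2}$ for three or more, in every dimension. The same rates hold for searches centred at the cases themselves, provided that the density among cases is Hölder of order greater than $d/2$.

## 1 Introduction

Van der Laan (2008) showed that an estimator designed for a prospective sample can be applied to a matched case-control sample after weighting. Cases receive the weight $q_0=P_0^*(Y=1)$, and each of the $J$ controls matched at $M=m$ receives the weight $\bar q_0(m)/J$, where
$$\bar q_0(m)=q_0\,\frac{P_0^*(Y=0\mid M=m)}{P_0^*(Y=1\mid M=m)} .$$
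These quantities must come from outside the study. As that article points out, they may be unavailable when the matching is fine.

Fine matching, on date of birth or place of residence for example, is seldom exact. One takes the closest eligible persons. This article asks whether the small errors so incurred contain the missing weights.

### 1.1 Formulation of the estimation problem under nearest-neighbour matching.

**Population of interest.** Let $O^*=(M,W,A,Y)\sim P_0^*$ consist of a matching variable $M\in\mathcal X=(0,1)^d$, further covariates $W$, an exposure $A$ and a binary outcome $Y$. Let $F_y$ be the law of $(M,W,A)$ given $Y=y$, and $f_y$ the corresponding density of $M$.

The study takes place in a finite population whose non-cases have distinct values of $M$. We write $\Pi$ for the set of these values. For a function $\varphi$ of $(M,W,A)$, we write $\varphi(x)$ for its value at the non-case located at $x\in\Pi$, and $T(\varphi)=\sum_{x\in\Pi}\varphi(x)$. All $K$ cases are enrolled. The number of non-cases is unknown.

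**Sampling of controls.** A *search* from a centre $u\in\mathcal X$ returns the records of the $J$ non-cases nearest to $u$ in Euclidean distance, or of all non-cases if there are fewer than $J$. We denote their locations by $x_1(u),\dots,x_J(u)$ and their distances by $R_1(u)\le\dots\le R_J(u)$. Different searches may return the same person. We consider two ways of choosing the centres $U_i$, which are observed.

- **Design III-a (randomized centres).** The cube is partitioned into fixed matching categories $\mathcal C_1,\dots,\mathcal C_m$ of positive volume. For each case, a centre is drawn independently and uniformly from the category of that case. One centre is also drawn from any category that has no case.
- **Design III-b (centres at the cases).** We take $U_i=M_i$, the matching value of the $i$-th case. This is ordinary nearest-neighbour matching.

**Model.** Our exact results hold for a fixed finite population. For rates of convergence we let the population be a Poisson process with mean measure $NP_0^*$, with $N$ unknown. The expected numbers of cases and non-cases are
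$$n=Nq_0,\qquad \nu=N(1-q_0).$$
Fix $b\ge2$. The model $\mathcal M_n$ consists of all $(N,P_0^*)$ with
$$Nq_0=n,\qquad q_0\le 1/2,\qquad 1/b\le f_0,f_1\le b .$$
For Design III-b only, we also assume that $f_1$ is either known, or belongs to a given Hölder ball of order $s>d/2$ containing the uniform density. No smoothness of $f_0$ is assumed anywhere.

**The estimation problem.** We wish to estimate $q_0$, and more generally $P_0^*D^*=E_0^*D^*(O^*)$ for an estimating function $D^*$, without knowing $N$, $q_0$ or $\bar q_0$. The disease may be arbitrarily rare, so errors are measured relative to $q_0$.

**Notation.** The volume of a set $S$ is $|S|$, and $\kappa_d$ is the volume of the unit ball. Constants $C$ depend only on $d$, $J$, $b$, and the partition or Hölder ball. They may change from line to line.

### 1.2 Overview of article.

In Section 2 we construct exact control weights for $J\ge2$ and show that none exist for $J=1$. In Section 3 we use them to map estimating functions for prospective sampling into unbiased estimating functions for the matched sample. In Section 4 we determine the minimax rate for every $J$, and give a normal limit for Design III-a with $J\ge3$ and a rare disease. Section 5 is a discussion. The lower bounds and two technical proofs are in the Appendix.

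### Some relevant literature.

Van der Laan (2008) and Rose and van der Laan (2009) take the weights of a matched design as known. In nested case-control studies, inclusion probabilities are computed from the full cohort (Samuelsen, 1997). López-Nieto-Veitch et al. (2026) show that such weights can give biased estimates under nearest-neighbour matching, because some cohort members cannot be selected. Abadie and Imbens (2006) show that matching discrepancies create a bias that worsens with the dimension, and Lin, Ding and Han (2023) estimate density ratios from match counts. All of this work uses either external weights or the entire pool from which matches are drawn.

Inferring abundance from nearest-neighbour distances is an old idea in ecology. The classical estimator $(J-1)/(\kappa_dR_J^d)$ is unbiased for a homogeneous Poisson population, but not for general populations (Moore, 1954; Eberhardt, 1967). Our one-control estimator follows the idea of Patil, Burnham and Kovner (1979) of using only very short distances.

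The closest results to our Theorem 1 come from forestry and from databases. Kleinn and Vilčko (2006) obtain exact unbiasedness by computing the region from which each sampled tree would be selected, which requires locating trees outside the sample. Liu et al. (2015) compute such regions by making further searches. Ducey (2018) gives unbiased estimators for sampling along a line. We know of no earlier exactly unbiased estimator for $d\ge2$ that uses only the $J$ points returned by one search, and of no earlier determination of the rates in Section 4.

## 2 Exact control weights for nearest-neighbour matching.

### 2.1 Two or more controls per case.

Fix a caliper $c\in(0,1]$, and put $R_J=\infty$ if there are fewer than $J$ non-cases. Define
$$h(u)=\min\{R_J(u),c\},\qquad
e(u)=\begin{cases}\{u-x_J(u)\}/R_J(u),&R_J(u)<c,\\ 0,&\text{otherwise.}\end{cases}$$
To handle the boundary of $\mathcal X$, let $S_x=\{z:|z|<1,\ x+cz\in\mathcal X\}$.

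**Definition 1 (Control weights).** For $x\in\Pi$ and $z=(u-x)/h(u)$, let
$$\omega(u,x)=\frac{I(z\in S_x)\,\{1-\langle z,e(u)\rangle\}}{|S_x|\,h(u)^d}.$$

The weight is nonnegative. It vanishes unless $x$ is one of the first $J-1$ controls, so it can be computed from the result of the search. Away from the boundary, and when the caliper does not bind, it is
$$\omega(u,x_j)=\frac{1-(R_j/R_J)\cos\vartheta_j}{\kappa_dR_J^d},\qquad j<J, \tag{1}$$
where $\vartheta_j$ is the angle at $u$ between controls $j$ and $J$. Omitting the cosine term gives the classical estimator. Keeping it removes the bias for every population.

**Theorem 1 (Exact weights).** *Let $J\ge2$. For every $d$, every finite set $\Pi\subset\mathcal X$ and every $x\in\Pi$,*
$$\int_{\mathcal X}\omega(u,x)\,du=1 .$$
*Hence $G_\varphi(u)=\sum_{x\in\Pi}\omega(u,x)\varphi(x)$ satisfies $\int_{\mathcal X}G_\varphi(u)\,du=T(\varphi)$ for every $\varphi$.*

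**Proof.** Define $h$, $e$ and $\omega$ on all of $\mathbb R^d$ by the same formulas. The function $h$ is 1-Lipschitz, because order statistics and minima of 1-Lipschitz functions are 1-Lipschitz. It is positive, because $J\ge2$ and the points are distinct. Outside a finite union of hyperplanes and spheres it is differentiable, with gradient $e$.

If $z\in S_x$, then $u=x+h(u)z$ lies between $x$ and $x+cz$, so $u\in\mathcal X$. We may therefore integrate over $\mathbb R^d$.

Use polar coordinates $u=x+r\theta$ with $|\theta|=1$, and put $t(r)=r/h(x+r\theta)$, so that $z=t(r)\theta$. The continuous function $h(x+r\theta)-r$ is nonincreasing, positive at $r=0$ and nonpositive at $r=c$. Thus $\{r:t(r)<1\}$ is an interval $[0,r^*)$, and $t(r^*)=1$. The function $t$ is Lipschitz on this interval. For almost every $\theta$, and almost every $r<r^*$,
$$t'(r)=\frac{1-\langle z,e(u)\rangle}{h(u)}>0 .$$
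So $t$ increases from 0 to 1, and
$$\omega(u,x)\,r^{d-1}=|S_x|^{-1}I\{t(r)\theta\in S_x\}\,t(r)^{d-1}t'(r).$$
Changing variables from $r$ to $t$ gives
$$\int\omega(u,x)\,du=\frac1{|S_x|}\int_{|\theta|=1}\int_0^1I(t\theta\in S_x)\,t^{d-1}\,dt\,d\theta=1. \qquad\square$$

The set of centres from which $x$ is selected depends on persons whom we never see, and its volume is unknown. The proof maps the part of that set on which $x$ has positive weight onto the known set $S_x$. The Jacobian of this map is observable.

### 2.2 One control per case.

**Theorem 2 (No exact weights for pair matching).** *Let $J=1$ and $k\ge0$. There is no measurable function $\omega'$, of either sign, such that $\int_{\mathcal X}\omega'(u,x_1(u))\,du$ equals the number of non-cases in all populations with $k+1$ or $k+2$ non-cases.*

**Proof.** Suppose there is one. Fix a set $\Pi$ of $k$ points. Let $H_x$ and $H_{xy}$ be the integrands for $\Pi\cup\{x\}$ and $\Pi\cup\{x,y\}$. Since $L^1(\mathcal X)$ is separable and there are uncountably many $x$, there exist distinct $x,y\notin\Pi$ with $\|H_x-H_y\|_1<1$. At almost every $u$, the value $H_{xy}(u)$ equals $H_x(u)$ or $H_y(u)$. Therefore
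$$1=\int (H_{xy}-H_x)\le\|H_y-H_x\|_1<1,$$
a contradiction. $\square$

## 3 Case-control weighting without a known incidence probability.

### 3.1 The weighted mapping preserves unbiasedness.

Each search is given a weight $w_i$. In Design III-a, $w_i=|\mathcal C_l|/k_l$ when $U_i\in\mathcal C_l$, where $k_l\ge1$ is the number of centres in $\mathcal C_l$. In Design III-b with $f_1$ known, $w_i=1/\{Kf_1(M_i)\}$. Unknown $f_1$ is treated in Lemma 1 below.

**Definition 2 (Weighted function).** Let $\hat T(\varphi)=\sum_iw_iG_\varphi(U_i)$. For a function $D^*$ of $O^*$, let
$$S(D^*)=\sum_{i=1}^KD^*(M_i,W_i,A_i,1)+\hat T\{D^*(\cdot,0)\},\qquad \hat PD^*=\frac{S(D^*)}{S(1)},$$
with $\hat PD^*=0$ if $S(1)=0$.

Thus cases have weight 1, and control $j$ of search $i$ has weight $w_i\,\omega(U_i,x_j(U_i))$. The latter replaces the ratio $\bar q_0(M_i)/(Jq_0)$ of van der Laan's two weights. The estimator of the incidence probability is $\hat q=K/S(1)$.

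**Theorem 3 (Unbiased estimating function mapping).** *Let $J\ge2$. In Design III-a, for every finite population and every $D^*$,*
$$E\{S(D^*)\mid\text{population}\}=\sum_{\text{population}}D^*(O^*).$$
*For a Poisson population and integrable $D^*$, it follows that $E\,S(D^*)=N\,P_0^*D^*$.*

*In Design III-b with a Poisson population and known $f_1>0$, the conditional mean of $\hat T(\varphi)$ given the non-cases and $K\ge1$ is $T(\varphi)$.*

**Proof.** In Design III-a, given the population, the $k_l$ centres in $\mathcal C_l$ are uniform on $\mathcal C_l$. Their contribution to $\hat T(\varphi)$ has mean $\int_{\mathcal C_l}G_\varphi$. Sum over $l$ and apply Theorem 1. Since the weights are nonnegative, Fubini's theorem then gives the unconditional mean.

In Design III-b, given $K$, the centres are i.i.d. with density $f_1$ and independent of the non-cases. Each contributes $K^{-1}\int G_\varphi$ to the mean. $\square$

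### 3.2 Example: a double robust estimating function.

Consider $\psi_0(a)=E_0^*E_0^*(Y\mid A=a,M,W)$, which is the counterfactual risk $EY_a$ under the usual causal assumptions. Take working versions $g$ of $P_0^*(A=a\mid M,W)$ and $Q$ of $E_0^*(Y\mid A=a,M,W)$, either fixed or fitted on independent data. Assume that $g$ and its true value are bounded away from zero, and let
$$D^*_a=\frac{I(A=a)}{g(M,W)}\{Y-Q(M,W)\}+Q(M,W). \tag{2}$$
If $g$ or $Q$ is correct, then $P_0^*D_a^*=\psi_0(a)$. By Theorem 3, in Design III-a the equation $S(D_a^*-\psi)=0$ is then exactly unbiased at $\psi=\psi_0(a)$. Its solution is $\hat PD_a^*$.

## 4 The number of controls determines the minimax rate.

Put
$$\rho_1(n)=n^{-1/3},\qquad \rho_2(n)=\sqrt{\log n/n},\qquad \rho_J(n)=n^{-1/2}\quad(J\ge3).$$

### 4.1 Upper bounds.

**Lemma 1 (Search weights).** *In Designs III-a and III-b under $\mathcal M_n$, there are weights $w_i$, computed from the matching values of the cases, such that for every $G\in L^2(\mathcal X)$ and all $K\ge C$,*
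$$E\Big[\Big\{\sum_iw_iG(U_i)-\int G\Big\}^2\,\Big|\,K\Big]\le \frac{C\,\|G\|_2^2}{K}.$$

**Proof.** In Design III-a, given the cases, the mean squared error is at most $\sum_l(|\mathcal C_l|/k_l)\int_{\mathcal C_l}G^2$. We have $k_l\ge(1+X_l)/2$, where $X_l$ is binomial with parameters $K$ and $F_1(\mathcal C_l)\ge|\mathcal C_l|/b$. Hence $E(1/k_l\mid K)\le2b/(K|\mathcal C_l|)$, which gives the bound.

In Design III-b with $f_1$ known, the variance is at most $b\|G\|_2^2/K$. The case of unknown $f_1$ is in the Appendix. $\square$

**Theorem 4 (Upper bound).** *Consider Design III-a or III-b and any $J\ge1$. There are control weights, computed from the observed matching values and centres, such that for all $n\ge2$, all members of $\mathcal M_n$ and all $|\varphi|\le1$,*
$$E\min\{1,|\hat T(\varphi)/\nu-F_0\varphi|\}\le C\rho_J(n). \tag{3}$$
*Moreover, if $|D^*(\cdot,1)|\le1$ and $|D^*(\cdot,0)|\le q_0$, then*
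$$E\min\{1,|\hat PD^*-P_0^*D^*|/q_0\}\le C\rho_J(n). \tag{4}$$
*For $J\ge3$ the weights are those of Definition 2 with $c=1$. For $J\le2$ they are modified as in the proof.*

The choice $D^*=Y$ gives the bound for $\hat q$. If $Q/q_0$ is bounded, then a constant multiple of (2) also satisfies the conditions. So when $g$ or $Q$ is correct, the error of the double robust estimator is $O_P(q_0\rho_J(n))$.

**Proof.** We may take $n$ large. The event $\mathcal E=\{n/2\le K\le2n\}$ has probability at least $1-C/n$. The non-cases are independent of the cases and centres. So for any function $G$ determined by the non-cases, Lemma 1 gives
$$E\Big[\Big|\sum_iw_iG(U_i)-\int G\Big|;\ \mathcal E\Big]\le C\big(E\|G\|_2^2/n\big)^{1/2}. \tag{5}$$
Also $E|T(\varphi)/\nu-F_0\varphi|\le\nu^{-1/2}\le n^{-1/2}$. It therefore suffices to compare $\hat T(\varphi)$ with $T(\varphi)$.

Let $V(u)=\nu h(u)^d$. The set $S_x$ contains $(\mathcal X-x)/\sqrt d$, so its volume is bounded below. A Poisson variable with mean $\lambda$ is at least $J$ with probability at most $\lambda^J$. Hence, for $J\ge2$ and any caliper with $\nu c^d\ge1$,
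$$|G_\varphi(u)|/\nu\le C/V(u),\qquad P\{V(u)\le t\}\le Ct^J\quad(t>0). \tag{6}$$

*Three or more controls.* By (6), $E\|G_\varphi/\nu\|_2^2\le C$. Now (3) follows from (5) and Theorem 1.

*A preliminary scale.* For $J\le2$ we need the order of magnitude of $\nu$. Let $\tilde R$ be a median of $\min\{R_J(U_i),1\}$ over the $K$ searches attached to cases. We claim that there are constants $c_1,c_2>0$ with
$$P(c_1\le\nu\tilde R^d\le c_2)\ge1-C/n. \tag{7}$$
Given $K$ and the non-cases, these centres are i.i.d. with density at most $b$.

If there are at most $2\nu$ non-cases, then $|\{u:R_J(u)\le r\}|\le2\nu\kappa_dr^d$. For $c_1=1/(8b\kappa_d)$, a centre then has $\nu R_J^d\le c_1$ with probability at most $1/4$.

For the other side, cut $\mathcal X$ into congruent cubes whose volume is a large constant multiple of $1/\nu$. Each cube has fewer than $J$ non-cases with probability at most $1/(8b)$, independently of the others. Except with probability $C/\nu$, such cubes make up a volume of at most $1/(4b)$. On the remaining cubes $\nu R_J^d\le c_2$. So a centre has $\nu R_J^d>c_2$ with probability at most $1/4$. Chebyshev's inequality for the two binomial counts proves (7).

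Let $\hat\tau$ be the largest integer power of 2 not exceeding $\tilde R^d/K$ if $J=2$, or $\tilde R^d/K^{1/3}$ if $J=1$. With probability $1-C/n$, it belongs to a deterministic set of at most $C$ values $\tau$. Each of these has $\nu\tau\asymp n^{-1}$ if $J=2$, and $\nu\tau\asymp n^{-1/3}$ if $J=1$. The error at $\hat\tau$ is then at most the sum of the errors at these values, so we may treat $\tau$ as fixed.

*Two controls.* Replace $G_\varphi$ by $G=G_\varphi I(h^d\ge\tau)$. By (6),
$$E\int|G-G_\varphi|/\nu\le C\sup_uE\{V(u)^{-1};V(u)<\nu\tau\}\le C/n,$$
$$E\|G/\nu\|_2^2\le C\sup_uE\{V(u)^{-2};V(u)\ge\nu\tau\}\le C\log n .$$
Theorem 1 and (5) give (3).

*One control.* Let $r=\tau^{1/d}$. Give the control $x=x_1(u)$ the weight $I(|u-x|<r)/|B(x,r)\cap\mathcal X|$, where $B(x,r)$ is the ball of radius $r$ about $x$. Let $G(u)$ be this weight times $\varphi(x)$.

The integrated weight of a non-case lies in $[0,1]$, and equals 1 if no other non-case is within distance $2r$. The expected number of exceptions is at most $C\nu^2\tau$. Therefore
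$$E\Big|\int G-T(\varphi)\Big|\Big/\nu\le C\nu\tau,\qquad E\|G/\nu\|_2^2\le C/(\nu\tau).$$
By (5) the error is at most $C\{\nu\tau+(n\nu\tau)^{-1/2}\}\le Cn^{-1/3}$. This completes the proof of (3).

*Proof of (4).* Let $X=S(D^*)/n$ and $X'=S(1)/N$. These estimate $\xi=P_0^*D^*/q_0\in[-2,2]$ and 1. Their case contributions have standard deviation at most $n^{-1/2}$. Their control contributions are covered by (3), with $\varphi=D^*(\cdot,0)/q_0$ and $\varphi=1$. Finally,
$$\min\{1,|X/X'-\xi|\}\le2\min\{1,|X-\xi|\}+4\min\{1,|X'-1|\}.\qquad\square$$

### 4.2 Lower bounds.

**Theorem 5 (Minimax rates).** *Consider Design III-a, or Design III-b with $f_1$ in the Hölder ball or known to be uniform. For every $d\ge1$ and $J\ge1$, and all sufficiently large $n$,*
$$C^{-1}\rho_J(n)\le\inf_{\tilde q}\ \sup_{\mathcal M_n}\ E\min\{1,|\tilde q/q_0-1|\}\le C\rho_J(n),$$
*where the infimum is over all estimators. The same holds for estimating $\psi_0(a)$ with loss $\min\{1,|\tilde\psi-\psi_0(a)|/q_0\}$, when a binary exposure is known to be randomized with probability $1/2$.*

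The upper bounds follow from Theorem 4, using (2) with $g=1/2$ and $Q=0$ for the second statement. The lower bounds are proved in the Appendix. They use very rare diseases, so they concern performance that is uniform in $q_0$.

The logarithm at $J=2$ arises because a non-case surrounded by close neighbours is invisible from all but the nearest centres. Such persons can be hidden at any of about $\log n$ spatial scales, and each scale contributes a variance of order $1/n$.

### 4.3 Limit distribution for three or more controls.

Write $D^*(\cdot,1)=\varphi_1$ and $D^*(\cdot,0)=\varphi_0\,q_0/(1-q_0)$. Let $\mu_k(u)=E_0^*(\varphi_0^k\mid M=u,Y=0)$, and put
$$J^*=(J-2)\,\frac{d+2}{d+3}.$$

**Theorem 6 (Asymptotic normality).** *Consider Design III-a with $J\ge3$. Fix $F_0,F_1$ with $1/b\le f_0,f_1\le b$, and fix bounded $\varphi_0,\varphi_1$. Let $n\to\infty$, $q_0\to0$, $c\to0$ and $\nu c^d\to\infty$. Then $\{S(D^*)-NP_0^*D^*\}/\sqrt n$ converges in law to a centred normal variable with variance*
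$$F_1\varphi_1^2+\sum_{l=1}^m\frac{|\mathcal C_l|}{F_1(\mathcal C_l)}\left[\int_{\mathcal C_l}f_0^2\Big(\mu_1^2+\frac{\mu_2}{J^*}\Big)-\frac1{|\mathcal C_l|}\Big(\int_{\mathcal C_l}f_0\mu_1\Big)^2\right].$$

The proof is in the Appendix. For example, take $D^*=(Y-q_0)/(1-q_0)$ with $f_0$ and $f_1$ uniform. Then $\sqrt n(\hat q/q_0-1)$ has limiting variance $1+1/J^*$. The first term is the Poisson variation in the number of cases, which would remain even if $N$ were known.

The second term is close to the best possible for an unbiased search. For a homogeneous Poisson process on $\mathbb R^d$, the statistic $R_J$ is complete and sufficient for one search. By the Lehmann–Scheffé theorem, any unbiased estimator of the intensity from that search has relative variance at least $1/(J-2)$. The weights (1) exceed this bound by the factor $(d+3)/(d+2)$ and are unbiased for every population.

## 5 Summary, discussion and simple extensions.

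In the designs studied here, the matching discrepancies can replace the incidence probability. Two controls per case are necessary and sufficient for exact weights. Three are necessary and sufficient for root-$n$ estimation of $q_0$ uniformly over $\mathcal M_n$. Neither number depends on the dimension.

**The matching variable as a risk factor.** Exact matching conceals the association between $M$ and $Y$. Here, for any fixed set $\mathcal C$ of positive volume, (3) shows that $S\{YI(M\in\mathcal C)\}/S\{I(M\in\mathcal C)\}$ estimates $P_0^*(Y=1\mid M\in\mathcal C)$ with relative error $O_P(\rho_J(n))$.

**Incomplete enrolment of cases.** Suppose that cases are enrolled independently with an unknown constant probability, and let $n$ be the expected number enrolled. The proof of (3) is unchanged, so $\hat T(\varphi)/\hat T(1)$ estimates $F_0\varphi$ at the rate $\rho_J(n)$. Knowing $q_0$ alone then suffices to weight the matched sample, and $\bar q_0(M)$ is not needed.

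**Limitations.** The method requires the true nearest neighbours and their coordinates. We have not treated non-response, ties in $M$, matching without replacement, or nuisance functions fitted on the same sample. Theorem 1 allows arbitrary clustering, but the variance can be large for tightly clustered populations, which $\mathcal M_n$ excludes. We have determined the minimax rates but not the minimax constants.

## Appendix: Search weights for an unknown density of the cases.

We complete the proof of Lemma 1. The construction expands $1/f_1$ using independent density estimates, in the spirit of the higher-order corrections of Robins et al. (2008). Delyon and Portier (2016) study related integration rules for smooth integrands.

Since $s>d/2$, we can choose $\epsilon\in(0,1)$ with $(1-\epsilon)s/d\ge1/2$, and an integer $L\ge1/\epsilon$. Condition on $K$, and form disjoint groups $0,\dots,L$ of $k=\lfloor K/(L+1)\rfloor$ cases each.

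Let $\mathsf P$ be the orthogonal projection onto piecewise polynomials of degree at most $s$, on a regular grid with of order $K^{1-\epsilon}$ cubes. Its kernel is bounded by $CK^{1-\epsilon}$ and vanishes unless both arguments lie in the same cube. Let $\hat f_l(u)$ be the average of $\mathsf P(u,M_i)$ over group $l$, and let $\bar f=\mathsf Pf_1$ be its mean. Polynomial approximation and Rosenthal's inequality give
$$\|\bar f-f_1\|_\infty\le CK^{-1/2},\qquad \sup_uE|\hat f_l(u)-\bar f(u)|^{2L}\le CK^{-L\epsilon}\le C/K .$$
Let $\tilde f$ be $\hat f_0$ truncated to $[1/b,b]$, and put
$$\hat w=\frac1{\tilde f}\sum_{j=0}^{L-1}\prod_{l=1}^j\Big(1-\frac{\hat f_l}{\tilde f}\Big).$$
Set $w_i=\hat w(M_i)/k$ for $i$ in group $L$, and $w_i=0$ otherwise.

*Bias.* Let $\bar w=E(\hat w\mid\text{group }0)$, which is bounded. Summing the geometric series gives $\bar f\bar w=1-(1-\bar f/\tilde f)^L$. Thus
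$$f_1\bar w-1=(f_1-\bar f)\bar w-(1-\bar f/\tilde f)^L,$$
and $\sup_uE\{f_1(u)\bar w(u)-1\}^2\le C/K$. By the Cauchy–Schwarz inequality, the bias given group 0, namely $\int G(f_1\bar w-1)$, has mean square at most $C\|G\|_2^2/K$.

*Variance.* Given group 0, the factors $1-\hat f_l/\tilde f$ are independent with bounded second moments. So $\sup_uE\hat w(u)^2\le C$, and the variance due to group $L$ is at most $C\|G\|_2^2/K$.

It remains to bound the variance of $\int Gf_1\hat w$ given group 0. For each $1\le l<L$, this integral is affine in $\hat f_l$, with linear part $\int\phi_l\hat f_l$. Here $\phi_l$ does not depend on group $l$, and $E\|\phi_l\|_2^2\le C\|G\|_2^2$. The linear part is the average of $(\mathsf P\phi_l)(M_i)$ over group $l$. Its variance given the other groups is therefore at most $b\|\phi_l\|_2^2/k$. The Efron–Stein inequality over the groups finishes the proof. $\square$

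## Appendix: Proof of the lower bounds in Theorem 5.

We use the method of two mixtures (see Tsybakov, 2009, Section 2.7.4). Let $\lambda$ be a stationary random field on $\mathbb R^d$ with values in $[1,2]$. Given $\lambda$, draw a Poisson process with that intensity. The $J$ points nearest the origin have density
$$p(z_1,\dots,z_J)=E\Big\{\prod_{j=1}^J\lambda(z_j)\exp\Big(-\int_B\lambda\Big)\Big\}\ \ge\ e^{-2|B|} \tag{8}$$
on $|z_1|<\dots<|z_J|$, where $B$ is the closed ball of radius $|z_J|$ about the origin.

**Lemma 2 (Reduction to one search).** *Suppose that two such fields $\lambda^\pm$ have means $\mu^+=\mu^-+\delta$ with $\delta>0$, and that their densities (8) satisfy*
$$\chi^2=\int\frac{(p^+-p^-)^2}{p^-}\le\frac1{16n}.$$
*Then both minimax risks in Theorem 5 are at least $\delta/50$, provided in Design III-a that $n\ge m$.*

**Proof.** Let the cases be uniform with expected number $n$, let $W$ be constant, and let $A$ be an independent fair coin. Then $\psi_0(a)=q_0$.

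Cut $\mathcal X$ into $k^d$ congruent blocks. On block $j$, give the non-cases the intensity $\Lambda\lambda_j(\Lambda^{1/d}x)$, where $\Lambda\ge n$ and the $\lambda_j$ are independent copies of $\lambda^+$, or of $\lambda^-$. This defines two priors on $\mathcal M_n$, since $f_0\in[1/2,2]$.

We have $\nu=\Lambda\bar\lambda$, where the spatial average $\bar\lambda$ has mean $\mu^\pm$ and variance at most $k^{-d}$. With $n$ fixed, let first $\Lambda\to\infty$ and then $k\to\infty$. In this limit $\Lambda q_0/n\to1/\mu^\pm$ in probability.

The cases and centres have the same law under both priors. With probability tending to one, the centres lie in distinct blocks and each search stays inside its block. By stationarity, the rescaled displacements $\Lambda^{1/d}\{x_j(U_i)-U_i\}$ can thus be coupled, with probability tending to one, to independent draws from $p^\pm$.

The expected number of searches is at most $2n$. So the Kullback–Leibler divergence between the two coupled experiments is at most $2n\chi^2\le1/8$. By Pinsker's inequality, the two laws of the data are within total variation $1/4+o(1)$.

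The limits $1/\mu^\pm$ differ by at least $\delta/4$, and $\Lambda q_0/n\le1$. An estimator with relative error at most $\delta/16$ therefore identifies the prior, outside an event of vanishing probability. Under one of the priors, the relative error must exceed $\delta/16$ with probability at least $3/8-o(1)$. The risk is at least $3\delta/128-o(1)$, which proves the lemma. $\square$

**Three or more controls.** Take the constant fields $1$ and $1+\delta$. Then
$$\chi^2=\{(1+\delta)^2/(1+2\delta)\}^J-1\le C\delta^2,$$
so $\delta$ may be a small multiple of $n^{-1/2}$.

**Two controls.** In the cube $[-\frac12,\frac12]^d$, place closed balls of radius $r=1/(32\sqrt d)$ and volume $\beta$. The ball $B_0$ is centred at the origin. The $k=4d$ *guards* $B_1,\dots,B_k$ are centred at $\pm\frac18$ and $\pm\frac14$ on each coordinate axis. The balls are disjoint and lie inside the cube. They have the following property.

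(G) *From any point $u$ outside the open cube, two guards are entirely nearer than every point of $B_0$.*

To see this, let $|u_i|\ge1/2$ be the largest absolute coordinate of $u$. Let $y$ be one of the two guard centres on axis $i$ on the same side as $u$. Then
$$|u|^2-|u-y|^2=|y|(2|u_i|-|y|)\ge\tfrac3{16}|u_i|,\qquad |u|+|u-y|\le2\sqrt d\,|u_i| .$$
Hence $|u|-|u-y|\ge3r>2r$, which proves (G).

Tile $\mathbb R^d$ by a uniformly shifted grid of copies of this cube, scaled to side $\ell\le1/2$. Each ball now has volume $\tau=\beta\ell^d$. In each cell let $\lambda=1+\sum_{i=0}^k\xi_iI_{B_i}$. The vectors $\xi\in\{0,1\}^{k+1}$ are independent across cells, with law
$$\pi_\eta=\text{uniform}+\eta\zeta,\qquad \zeta=(\Delta_1-\Delta_0)\otimes(\Delta_1-e^{-\tau}\Delta_0)^{\otimes k},$$
where $\Delta_y$ is the point mass at $y$. The signed measure $\zeta$ has total mass zero, so $\pi_\eta$ is a probability for $0\le\eta\le2^{-k-1}$. Passing from $\pi_0$ to $\pi_\eta$ raises the mean of the field by $\eta\beta(1-e^{-\tau})^k$. Choose $\eta$ so that this equals $\delta$. Then $\eta\le C\delta\tau^{-k}$.

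Given the grid, (8) is a product over cells, and each factor is affine in $\eta$. Let $m_i$ be the number of the points $z_1,z_2$ in the ball $B_i$ of a cell $\mathsf C$, and let $s_i=|B_i\cap B|$. The coefficient of $\eta$ for this cell is
$$e^{-|\mathsf C\cap B|}\,\big(2^{m_0}e^{-s_0}-1\big)\prod_{i=1}^k\big(2^{m_i}e^{-s_i}-e^{-\tau}\big). \tag{9}$$
This vanishes if $B$ misses $B_0$. It also vanishes if some guard lies inside $B$ and contains neither $z_1$ nor $z_2$.

Suppose that $\mathsf C$ does not contain the search centre, and that $B$ meets $B_0$. By (G), two guards lie in the interior of $B$. Neither contains the boundary point $z_2$, and at most one contains $z_1$. So (9) vanishes for every cell that does not contain the centre.

For the cell that does contain the centre, (9) vanishes if $|z_2|>\sqrt d\,\ell$, since all its guards are then interior to $B$. In general, a bracket in (9) has absolute value at most $2^{m_i}$, and at most $\tau$ when $m_i=0$. At least $k-1$ of the balls have $m_i=0$, so (9) is at most $4\tau^{k-1}$ in absolute value. The remaining cells contribute a product of at most 4. Thus the densities under $\pi_\eta$ and $\pi_0$ satisfy
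$$|p_\eta-p_0|\le C\delta\,\phi_\ell,\qquad \phi_\ell(z_1,z_2)=\ell^{-d}\,I(|z_1|<|z_2|\le\sqrt d\,\ell).$$

Now draw $\ell$ uniformly from $\{2^{-1},\dots,2^{-L}\}$, where $L=\lfloor(\log_2n)/(4dk)\rfloor$. Let $\lambda^+$ and $\lambda^-$ be the resulting mixtures under $\pi_\eta$ and $\pi_0$, with $\eta$ chosen at each scale as above. Their means differ by $\delta$. By (8), $p^-$ is bounded below on the supports of the $\phi_\ell$. Also
$$\int\phi_{2^{-i}}\,\phi_{2^{-j}}=C\,2^{-d|i-j|}.$$
It follows that
$$\chi^2\le\frac{C\delta^2}{L^2}\sum_{i,j\le L}2^{-d|i-j|}\le\frac{C\delta^2}{L}.$$
Take $\delta$ to be a small multiple of $\sqrt{L/n}$. At every scale $\eta\le C\delta n^{1/4}\to0$, so the construction is valid for large $n$. Lemma 2 gives the rate $\sqrt{\log n/n}$.

**One control.** Take a uniformly shifted and rotated grid of cubes of side $\ell$, and let $v=\ell^d$ be small. Put $\lambda=\mu\pm\sigma$ with an independent fair sign in each cell, where $\sigma=1/4$ and $\mu\in[3/2,7/4]$.

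Write $z=z_1$, $t=|B|=\kappa_d|z|^d$ and $s_{\mathsf C}=|\mathsf C\cap B|$. Let $\mathsf C(z)$ be the cell containing $z$. Given the grid, (8) equals
$$e^{-\mu t}\{\mu-\sigma\tanh(\sigma s_{\mathsf C(z)})\}\prod_{\mathsf C}\cosh(\sigma s_{\mathsf C}).$$
The product lies between $1+y$ and $e^y$, where $y=\frac12\sigma^2\sum s_{\mathsf C}^2\le vt$.

Let $\gamma(r)$ be the probability that two points at distance $r\ell$ share a cell. It does not depend on $\ell$, vanishes for $r>\sqrt d$, and satisfies $\int\gamma(|w|)\,dw=1$. Put
$$H_\ell(t)=E\,s_{\mathsf C(z)}=\int_B\gamma(|z-x|/\ell)\,dx.$$
Ordering each pair of points of $B$ by distance from the origin shows that $E\sum s_{\mathsf C}^2=2\int_0^tH_\ell$. Expanding and averaging over the grid, we obtain, uniformly in $t$,
$$p(z)=e^{-\mu t}\Big\{\mu+\mu\sigma^2\int_0^tH_\ell-\sigma^2H_\ell(t)\Big\}+O(v^2e^{-5t/4}). \tag{10}$$

The substitution $x=z-\ell w$ gives $H_\ell(t)=\ell^d\,\Phi(\ell/|z|)$, where
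$$\Phi(r)=\int\gamma(|w|)\,P(\theta_1>r|w|/2)\,dw$$
and $\theta$ is uniform on the unit sphere. The function $\Phi$ is bounded by 1 and infinitely differentiable near 0, and $\Phi(0)=1/2$.

A generalized Vandermonde matrix is nonsingular. We can therefore choose $\eta_1,\dots,\eta_{d+2}$ such that
$$\sum_i\eta_i=0,\qquad \sum_i\eta_i\,i^{d+j}=0\quad(1\le j\le d),\qquad \alpha:=\tfrac12\sum_i\eta_i\,i^d>0 .$$
Scale them so that $\pi_i^\pm=1/(d+2)\pm\eta_i/2$ are probabilities. Taylor expansion of $\Phi$ to order $d$ gives
$$\sum_i\eta_iH_{i\ell}(t)=\alpha v+\varepsilon(t),\qquad |\varepsilon(t)|\le Cv\min\{1,(v/t)^{1+1/d}\}.$$
In particular, $\int_0^\infty|\varepsilon|\le Cv^2$ and $\int_0^\infty\varepsilon^2\le Cv^3$.

Let $\lambda^\pm$ use side $i\ell$ with probability $\pi_i^\pm$. Take the means $\mu^-=\mu=3/2$ and $\mu^+=\mu+\delta$, where $\delta=\sigma^2\alpha v$. By (10),
$$\begin{aligned}
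p^+-p^-&=e^{-\mu t}\Big\{\delta(1-\mu t)+\mu\sigma^2\Big(\alpha vt+\int_0^t\varepsilon\Big)-\sigma^2\big(\alpha v+\varepsilon(t)\big)\Big\}+O(v^2e^{-5t/4})\\
&=-\sigma^2\varepsilon(t)e^{-\mu t}+O(v^2e^{-5t/4}).
\end{aligned}$$
We have $p^-\ge e^{-2t}$, and $t$ is the volume coordinate of $z$. Hence $\chi^2\le Cv^3$. Taking $v$ to be a small multiple of $n^{-1/3}$ and applying Lemma 2 completes the proof of Theorem 5. $\square$

## Appendix: Proof of Theorem 6.

Put $\bar G=G_{\varphi_0}/\nu$. By (6) and $J\ge3$, $\sup_uE|\bar G(u)|^{5/2}$ is bounded.

Let $u$ be a Lebesgue point of all the functions $f_0\mu_k$, $k\ge0$. The process $\{(\nu^{1/d}(x-u),\varphi_0(x)):x\in\Pi\}$ converges in law to a homogeneous Poisson process of rate $f_0(u)$, with independent marks having moments $\mu_k(u)$. Formula (1) applies with probability tending to one, because $c\to0$ and $\nu c^d\to\infty$. Thus $\bar G(u)$ converges in law to
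$$\frac{f_0(u)}{\Gamma}\sum_{j<J}(1-Z_j)\,\xi_j .$$
Here $\Gamma$ has the Gamma$(J,1)$ law, $Z_j$ is one coordinate of a uniform point in the unit ball, the $\xi_j$ are marks, and all are independent. We have
$$EZ_j=0,\quad EZ_j^2=\frac1{d+2},\quad E\Gamma^{-1}=\frac1{J-1},\quad E\Gamma^{-2}=\frac1{(J-1)(J-2)}.$$
So the limit has mean $f_0\mu_1$ and second moment $f_0^2(\mu_1^2+\mu_2/J^*)$.

At two distinct such points the limits are independent. For bounded continuous $\phi$, dominated convergence then shows that $\int_{\mathcal C_l}\phi(\bar G)$ has vanishing variance and a mean that converges to the corresponding integral for the limit. The moment bound allows us to remove the boundedness restriction for the first two powers. Hence, in probability,
$$\int_{\mathcal C_l}\bar G\to\int_{\mathcal C_l}f_0\mu_1,\qquad \int_{\mathcal C_l}\bar G^2\to\int_{\mathcal C_l}f_0^2\Big(\mu_1^2+\frac{\mu_2}{J^*}\Big). \tag{11}$$

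By Theorem 1, $\{S(D^*)-NP_0^*D^*\}/\sqrt n$ equals
$$\frac{\sum_{\text{cases}}\varphi_1-nF_1\varphi_1}{\sqrt n}+\sqrt n\Big\{\frac{T(\varphi_0)}\nu-F_0\varphi_0\Big\}+\sqrt n\Big\{\sum_iw_i\bar G(U_i)-\int\bar G\Big\}.$$
The first term is a compound Poisson sum and converges to $N(0,F_1\varphi_1^2)$. The second has variance $O(n/\nu)\to0$.

Given the population, the third term is a sum of independent centred variables. Since $k_l/n\to F_1(\mathcal C_l)$, (11) shows that its conditional variance converges in probability to the sum over $l$ in the theorem. The sum of the conditional absolute moments of order $5/2$ is $O_P(n^{-1/4})$, so Lyapunov's theorem applies conditionally.

The first two terms are functions of the population, and the conditional limit law of the third is nonrandom. The limits are therefore independent and their variances add. $\square$
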